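# WaterDrop: attaining the optimal robustness of LLM watermarks that select among drafts

Claude

*Autonomous unpublished manuscript*

## Abstract

The output of a Large Language Model can be watermarked by sampling several drafts of each chunk of text and keeping one that the secret key favours. WaterMax, due to Giboulot and Furon, does so with $n$ drafts per chunk. When an attack spares a proportion $\alpha$ of the token scores, its false-alarm exponent is at most $\alpha^2\ln n$ per chunk. This paper determines the best possible exponent against substitutions, over all scores, search strategies and detectors using $n$ drafts per chunk on average. It is the binary divergence $d(\alpha+\frac{1-\alpha}{n}\,\|\,\frac1n)$, which grows like $\alpha\ln n$. A new scheme, WaterDrop, attains it, and stays within a factor $1-1/\ln n$ of it when the attack also desynchronizes the text. WaterDrop is exactly distortion-free for every LLM, and its power is bounded at finite length without assuming that the scores of the drafts are independent.

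## 1 Introduction

Watermarking lets the provider of a large language model (LLM) recognize its outputs with a controlled probability of false alarm $P_{FA}$. Schemes that merely choose among sampled drafts are attractive because they need no access to the internals of the model. Their cost is the number of drafts, so the question is how much robustness this cost can buy.

WaterMax [1] builds a text from $N$ chunks. It gives every token a keyed Gaussian score and keeps, for each chunk, the best of $n$ drafts. The main result of Giboulot and Furon [1, Prop. 5.2] approximates the power of its detector when a proportion $\alpha$ of the scores survives an attack:

$$P_D\approx\Phi\left(\frac{\Phi^{-1}(P_{FA})+\alpha\sqrt N\,e(n)}{\sqrt{1+\alpha^2(v(n)-1)}}\right).\tag{1}$$

Here $e(n)\le\sqrt{2\ln n}$ and $v(n)$ are the mean and variance of the maximum of $n$ standard normal variables. Each chunk thus contributes $\alpha^2e(n)^2/2$ to $\ln(1/P_{FA})$: destroying half of the scores destroys three quarters of the evidence.

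This paper shows that the quadratic loss is avoidable and finds the optimum in the same model. The contributions are:

- **The optimal exponent.** Against substitutions, it equals $d(\alpha+\frac{1-\alpha}{n}\|\frac1n)$ for every $n$, $\alpha$ and chunk length (Theorem 5.3). The converse covers beam search, backtracking and any other exploration of the drafts.
- **A scheme that beats every batch selection.** Without any synchronization, WaterDrop has a strictly larger exponent than every scheme that picks one draft out of a batch of $n$, whatever its scores and detector. Both use the same mean number of drafts.
- **Guarantees for any LLM.** WaterDrop is exactly distortion-free. An exact law and a finite-length bound replace approximation (1), and they remain valid when drafts overlap (Props. 5.2 and 6.1).

## 2 Related Work

**Selection in a batch.** Bahri and Wieting [2] give a distortion-free counterpart of WaterMax, under an independence assumption on the seeds. They allow any continuous score distribution and derive the optimal test for Gamma scores in the absence of attack. Yossef, Patashnik and Zamir [3] give a distortion-free semantic scheme, and show that one selection among $n$ samples obeys $P_D\le nP_{FA}$. Theorem 5.3(iii) bounds all such batch rules under attack.

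**Rejection sampling and sparse marks.** The ingredients of WaterDrop have precedents. Binary keyed scores come from Kirchenbauer et al. [4], and exact $p$-values over distinct windows from Fernandez et al. [5]. SemStamp [6] and Fairoze et al. [7] resample a sentence or a block until its hash is acceptable. Hoang et al. [8] mark few positions in order to preserve quality, and Tsur et al. [9] advocate heavy-tailed scores at low entropy. Tossing a private coin when a sample repeats is an idea from black-box steganography, due to Dedić et al. [10]. We apply it to each window inside a draft.

**Limits of robustness.** Li et al. [11] find detection boundaries for the edited Gumbel-max watermark, and [12] gives information rates under edits. Neither constrains the number of samples. To our knowledge, the optimal robustness for a given number of drafts was not known.

## 3 Main Idea: Watermarking by waiting for a rare mark

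A text has $N$ chunks of $\ell$ tokens, and $L=N\ell$. Until Sect. 6, we adopt the independence assumptions of [1]: each new draft comes with $\ell$ i.i.d. scores, independent of everything before it.

**WaterDrop.** Given a real number $n>1$, define $\gamma$ by

$$(1-\gamma)^\ell=1-1/n,\qquad\text{so that}\qquad\gamma\le1/n\le\ell\gamma.\tag{2}$$

The scores are Bernoulli$(\gamma)$, and a token with score 1 is *marked*. For each chunk, the embedder samples drafts until one contains a mark, and keeps that draft. This takes $n$ drafts on average.

The detector counts the number $G$ of marks among the $M$ scores it receives. It raises an alarm if the upper tail of $\mathrm{Bin}(M,\gamma)$ at $G$ is at most the required level $P_{FA}$. It needs neither the chunk boundaries nor the strength of the attack.

**Aligned WaterDrop.** When positions are preserved, a variant does better. The key contains independent uniform positions $J_1,\dots,J_N\in\{1,\dots,\ell\}$, and the scores are Bernoulli$(1/n)$. A draft of chunk $i$ is kept if its $J_i$-th token is marked. The detector counts marks at these $N$ positions only and compares with $\mathrm{Bin}(N,1/n)$.

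The intuition is as follows. WaterMax spreads about $\ln n$ nats over a chunk as many small shifts. An attack scales the total shift by $\alpha$, and the evidence is quadratic in the shift. WaterDrop stores about $\ln n$ nats in one token, whose position is secret and which survives with probability $\alpha$.

## 4 Watermarking with any exploration strategy

To state optimality, we define a class of competitors. A *scheme* chooses a standard Borel probability space $(\Omega,\mu)$ of scores and a random key $\kappa$. Write $\mu_\ell=\mu^{\otimes\ell}$.

The embedder grows a tree from an empty root. At each step it selects a node of depth less than $N$, using the key, all earlier observations and private randomness. It obtains a new child of this node, that is, a draft, whose score vector has law $\mu_\ell$ and is independent of the past. After a random number $T$ of steps it outputs a branch $X_1,\dots,X_N\in\Omega^\ell$.

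The detector is any test based on the key and $L$ scores. Under $\mathcal H_0$, these scores are i.i.d. with law $\mu$ and independent of the key.

The scheme has *budget $n$* if $\mathbb E\,T\le nN$. It is a *batch scheme* if each chunk in turn is chosen among exactly $n$ drafts continuing the text selected so far. Greedy WaterMax and the schemes of [2] are batch schemes. WaterMax with beam width $m$ has budget $mn$.

One may also take $\Omega$ to be the vocabulary and $\mu$ a memoryless LLM. The detector then sees the whole text, so the converses below do not depend on any particular way of hashing.

**Proposition 4.1.** *In any scheme with budget $n$, the law of $X_i$ given $(\kappa,X_{<i})$ has a density $f_i$ with respect to $\mu_\ell$. Moreover, there are functions $n_i=n_i(\kappa,X_{<i})\ge1$ such that*

$$f_i\le n_i,\qquad\sum_{i=1}^N\mathbb E\,n_i\le nN.$$

Appendix B gives the proof. For $N=1$ this is the classical optimality of rejection sampling. In general, accepting a draft $x$ with probability $f_i(x)/n_i$ reproduces the output of any tree search, chunk by chunk, at no greater mean cost.

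## 5 Robust watermark detection

### 5.1 Attacks and exponents

We use the attack model of [1]. Fix $\alpha\in(0,1]$.

- A *substitution attack* picks any set $S$ of at least $\alpha L$ positions, independently of the key and the scores. It replaces the scores outside $S$ with fresh samples of $\mu$.
- An *edit attack* may then also permute the $L$ scores. This models the desynchronization caused by insertions, deletions and moves.

As in [1], $\alpha$ counts surviving scores. One modified token may affect several of them.

Fix $(n,\ell,\alpha)$ and let $N\to\infty$. The *exponent* of a family of schemes against a class of attacks is the supremum of the numbers $E$ for which one can have $P_{FA}\le e^{-NE}$ while $P_D\to1$ uniformly over the class. Roughly $\ln(1/P_{FA})/E$ chunks are then needed for detection.

We also consider the *scattered attack*, which keeps each score independently with probability $\alpha$ and resamples the others.

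**Proposition 5.1.** *Greedy WaterMax with its robust detector has exponent $\alpha^2e(n)^2/2\le\alpha^2\ln n$ against substitution or edit attacks. With any other detector, its exponent against the scattered attack is at most $\alpha^2(\ln n-1+1/n)+o(1)$ as $\ell\to\infty$.*

Appendix C gives the proof. For long chunks, the quadratic loss is therefore a property of the embedder.

### 5.2 Power of WaterDrop at finite length

Let $d(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$. The attacked text may now have any length.

**Proposition 5.2.** *Suppose the WaterDrop detector receives $M$ scores. Among them, $a_i$ come from fixed distinct positions of chunk $i$, another $F$ are fresh, and the rest, if any, are zero. Then*

$$\mathbb E(1-z)^G=(1-\gamma z)^F\prod_{i=1}^N\Big[1-n\big(1-(1-\gamma z)^{a_i}\big)\Big].\tag{3}$$

*Put $A=\sum_ia_i$ and $\bar q=\gamma(nA+F)/M$. If $\gamma<q<\bar q$ and the level satisfies $P_{FA}\ge e^{-Md(q\|\gamma)}$, then*

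$$P_D\ge1-e^{-Md(q\|\bar q)}.\tag{4}$$

Appendix D gives the proof. The scores forced to zero only arise in Sect. 6. Bound (4) does not depend on how the edits are spread over the chunks.

### 5.3 The optimal exponent

Set $r=1+\alpha(n-1)$ and

$$C(n,\alpha)=d\Big(\frac rn\Big\|\frac1n\Big),\qquad W(n,\alpha)=\ell\,d(\gamma r\|\gamma),\qquad B(n,\alpha)=\frac{r\ln r-r+1}{n}.$$

**Theorem 5.3.** *Let $n>1$, $\ell\ge1$ and $0<\alpha\le1$.*

*(i) The largest exponent of schemes with budget $n$ against substitution attacks is exactly $C(n,\alpha)$. Aligned WaterDrop attains it.*

*(ii) Against edit attacks, WaterDrop has exponent at least $W(n,\alpha)$, and no scheme with budget $n$ exceeds $C(n,\alpha)$.*

*(iii) For integer $n$, no batch scheme exceeds $B(n,\alpha)$, even against substitution attacks only.*

*(iv) These quantities satisfy*

$$\alpha\big(\ln(\alpha n)-1\big)\le B<W\le C\le\alpha\ln n,\qquad C-B\le\min\Big\{\alpha^2,\frac{C}{\ln n}\Big\}.$$

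Appendix E gives the proof. Three consequences stand out.

- For fixed $\alpha$ and large $n$, the length of text needed is about $\alpha$ times that of WaterMax.
- To reach an exponent $E$, WaterMax needs $n\ge e^{E/\alpha^2}$ drafts per chunk. For WaterDrop, $n=e^{1+E/\alpha}/\alpha$ suffices.
- For fixed $n$ and $\alpha\to0$, we have $C\sim\alpha^2(n-1)/2$. Under heavy attacks the evidence is thus linear in the budget, where that of WaterMax is logarithmic.

### 5.4 Scattered attacks

The converse in (i) uses an attack that rewrites whole chunks. For large $n$, knowing that the edits are scattered brings almost no gain.

**Proposition 5.4.** *Against the scattered attack alone, every scheme with budget $n$ has exponent at most*

$$\Big(1+O\Big(\frac{\ln\ln n}{\ln n}\Big)\Big)\,C(n,\alpha)\qquad(n\to\infty),$$

*uniformly in $\alpha$, $\ell$ and $(\Omega,\mu)$.*

Appendix F gives the proof. We do not know whether the error term can be removed. Removing it for $n=2$ would imply the balanced case of the Courtade–Kumar conjecture, which was proved only recently [13, 14].

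## 6 Independence

With a real LLM, the score of a token is a keyed function of its *window*, the $h$-gram that ends at this token. Drafts share windows, so their scores are dependent. This section removes the assumption of Sect. 3 for WaterDrop.

As usual, the keyed hash is modelled as a table $g$ of i.i.d. Bernoulli$(\gamma)$ variables indexed by windows. Texts are padded at the start, and after an end-of-sequence token.

> **Algorithm 1 (WaterDrop embedding).** Start with the empty text and no examined window. For $i=1,\dots,N$:
> 1. Sample a draft of $\ell$ tokens from the LLM, given the prompt and the current text.
> 2. Examine its windows $w_1,\dots,w_\ell$ in order. If $w_j$ was never examined before, in any draft of any chunk, set $b_j=g(w_j)$. Otherwise draw $b_j\sim$ Bernoulli$(\gamma)$ with a private coin.
> 3. If some $b_j=1$, append the draft to the text. Otherwise return to step 1.

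The detector sums $g$ over the $M$ distinct windows of the text it receives.

**Proposition 6.1.** *The following hold for every LLM, prompt and window size.*

*(i) Averaged over the key, the whole output has exactly the law of the LLM. The numbers of drafts per chunk are independent and geometric with mean $n$.*

*(ii) For any text independent of the key, $G\sim\mathrm{Bin}(M,\gamma)$.*

*(iii) Let the attacked text be any randomized function of the drafts, computed without the key. Conditionally on the drafts and this text, Proposition 5.2 holds. Here $a_i$ counts the distinct windows of the attacked text that were first examined in the accepted draft of chunk $i$, and $F$ counts those never examined.*

*(iv) Condition on the output, and let $w$ be a window that first occurs in its chunk $i$. Let $\pi_s(w)$ be the probability that a draft of chunk $s$ contains $w$. Then $w$ was first examined in the accepted draft of chunk $i$ with probability*

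$$\prod_{s\le i}\frac1{1+(n-1)\pi_s(w)}.$$

Appendix G gives the proof. Low entropy thus affects neither the quality nor the false alarms. It lowers the number $A$ of useful windows, by an amount that (iv) quantifies. A window with $\sum_s\pi_s(w)\ll1/n$ is almost always useful.

## 7 Numerical values and computational complexity

The table evaluates the formulas above for $\ell=16$, in nats per chunk. The value $n=10$ is the one used in the experiments of [1].

| $n$ | $\alpha$ | WaterMax | Bound $B$ on batch schemes | WaterDrop $W$ | Optimum $C$ |
|---|---|---|---|---|---|
| 10 | 1 | 1.184 | 1.403 | 1.502 | 2.303 |
| 10 | 0.5 | 0.296 | 0.488 | 0.519 | 0.626 |
| 10 | 0.1 | 0.012 | 0.032 | 0.034 | 0.037 |
| 100 | 0.5 | 0.786 | 1.486 | 1.500 | 1.637 |
| 100 | 0.1 | 0.031 | 0.161 | 0.162 | 0.166 |

WaterDrop samples its drafts one after the other, whereas WaterMax samples them in parallel. The gain from $\alpha^2$ to $\alpha$ does not rely on this difference. For $p\in(0,1)$, *capped WaterDrop* takes $(1-\gamma)^\ell=1-p$ and samples one batch of $n\ge2$ drafts. It examines them in order and keeps the first that contains a mark, or the last if none does.

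**Proposition 7.1.** *Capped WaterDrop is a distortion-free batch scheme. Its exponent against edit attacks is at least $B(n,\alpha)/4$ for $p=1/n$. For $p=(\ln n)/n$ and fixed $\alpha$, it is $(1-o(1))\,\alpha\ln n$ as $n\to\infty$.*

Appendix H gives the proof.

## 8 Conclusion

With $n$ drafts per chunk on average, the best exponent against substitutions is $d(\alpha+\frac{1-\alpha}n\|\frac1n)$. No tree search improves on rejection sampling, and exact distortion-freeness costs nothing.

For edit attacks and for the scattered attack, the optimum is determined only up to the gaps in Theorem 5.3(iv) and Proposition 5.4. The guarantees concern one response, chunks of fixed length, and an attacker with no access to the key or the detector. The study is theoretical, and measuring the gain on deployed models is left for future work.

## References

1. E. Giboulot, T. Furon. WaterMax: breaking the LLM watermark detectability-robustness-quality trade-off. arXiv:2403.04808.
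2. D. Bahri, J. Wieting. A watermark for black-box language models. arXiv:2410.02099.
3. A. Yossef, O. Patashnik, O. Zamir. Distortion-free semantic watermarks for black-box generative models. arXiv:2611.23208.
4. J. Kirchenbauer et al. A watermark for large language models. ICML, 2023.
5. P. Fernandez et al. Three bricks to consolidate watermarks for large language models. IEEE WIFS, 2023.
6. A. B. Hou et al. SemStamp: a semantic watermark with paraphrastic robustness for text generation. NAACL, 2024.
7. J. Fairoze et al. Publicly-detectable watermarking for language models. arXiv:2310.18491.
8. D. C. Hoang et al. Less is more: sparse watermarking in LLMs with enhanced text quality. arXiv:2407.13803.
9. D. Tsur et al. HeavyWater and SimplexWater: distortion-free LLM watermarks for low-entropy next-token predictions. arXiv:2506.06409.
10. N. Dedić, G. Itkis, L. Reyzin, S. Russell. Upper and lower bounds on black-box steganography. TCC, 2005.
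11. X. Li, F. Ruan, H. Wang, Q. Long, W. J. Su. Robust detection of watermarks for large language models under human edits. arXiv:2411.13868.
12. X. Li, Z. Gao, X. Feng, J. Jiang, Y. Sui, J. Hu. Watermark forensics for generative models: an information-theoretic perspective. arXiv:2607.13003.
13. Z. Chen et al. A proof of the most informative Boolean function conjecture. arXiv:2609.24931.
14. V. K. Ky, T. Tran. Dictators are most informative. arXiv:2609.24184.
15. L. Gross. Logarithmic Sobolev inequalities. American Journal of Mathematics 97, 1975.
16. A. Beirami et al. Theoretical guarantees on the best-of-n alignment policy. arXiv:2401.01879.

## A Two preliminary lemmas

For $x\ge0$, let

$$\Psi(x)=x\ln x-x+1,\qquad\psi(x)=\Psi(1-\alpha+\alpha x).$$

Both functions are convex and nonnegative. If $f$ is a probability density with respect to a probability measure, then $\int\Psi(f)$ is the corresponding Kullback–Leibler divergence. In particular,

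$$d(q\|p)=p\,\Psi\Big(\frac qp\Big)+(1-p)\,\Psi\Big(\frac{1-q}{1-p}\Big),\qquad B=\frac{\psi(n)}n,\qquad C=B+\Big(1-\frac1n\Big)\psi(0).\tag{5}$$

**Lemma A.1.** *For $t>1$, let $\eta(t)=\psi(t)/\Psi(t)$.*

*(a) $\psi\le\alpha\Psi$ on $[0,\infty)$, and $\psi\le\alpha^2\Psi$ on $[0,1]$.*

*(b) $\eta(t)\ge\alpha^2$, and $\psi\le\eta(t)\Psi$ on $[0,t]$.*

*(c) $\psi(x)/(x-1)^2$ is nonincreasing for $x>1$.*

*(d) $t\mapsto C(t,\alpha)$ is concave and increasing on $[1,\infty)$, with $C(1,\alpha)=0$.*

*Proof.* The first inequality of (a) follows from convexity and $\Psi(1)=0$.

Both $\psi$ and $\Psi$ vanish at 1 together with their first derivatives. The ratio

$$\frac{\psi''(x)}{\Psi''(x)}=\frac{\alpha^2x}{1-\alpha+\alpha x}$$

is nondecreasing and equals $\alpha^2$ at 1. Integrating twice gives the second inequality of (a).

For $x>1$, the ratio $\psi'(x)/\Psi'(x)$ is the average of $\psi''/\Psi''$ over $[1,x]$ with weight $\Psi''$. It is therefore nondecreasing and at least $\alpha^2$. The same argument with weight $\Psi'$ shows that $\eta$ is nondecreasing and at least $\alpha^2$. Together with (a), this proves (b).

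For (c), write $\psi(x)/(x-1)^2=\int_0^1(1-s)\,\psi''(1+s(x-1))\,ds$ and note that $\psi''$ decreases.

For (d), (5) gives $C(t,\alpha)=\psi(0)+\int_0^1\psi'(ts)\,ds$. The function $\psi'(x)=\alpha\ln(1-\alpha+\alpha x)$ is concave and increasing. ∎

**Lemma A.2.** *Suppose an attack acts independently on each chunk through a Markov kernel that maps a density $f$ to the density $\mathcal Tf$. With $f_i$ as in Proposition 4.1, every detector satisfies*

$$P_D\ln\frac1{P_{FA}}\le\ln2+\sum_{i=1}^N\mathbb E\int\Psi(\mathcal Tf_i)\,d\mu_\ell.$$

*Proof.* Let $Y_i$ be the attacked chunks. The key has the same law under both hypotheses. By data processing and the chain rule,

$$d(P_D\|P_{FA})\le\sum_i\mathbb E\,D\big(\mathrm{law}(Y_i\mid\kappa,Y_{<i})\,\big\|\,\mu_\ell\big).$$

Given $(\kappa,X_{<i})$, the chunk $Y_i$ is independent of $Y_{<i}$ and has density $\mathcal Tf_i$. By convexity of the divergence, the $i$-th term is at most $\mathbb E\int\Psi(\mathcal Tf_i)\,d\mu_\ell$. Finally, $d(q\|p)\ge q\ln(1/p)-\ln2$. ∎

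## B Proof of Proposition 4.1

The *state* of a node is the key together with the score vectors along its branch. For a measurable set $U$ of states, let $m_i(U)$ be the expected number of steps that extend a node of depth $i-1$ whose state lies in $U$. These are finite measures, and their total masses sum to $\mathbb E\,T$.

Whether a step occurs, and which node it extends, are decided before its draft is sampled. Hence the expected number of nodes of depth $i$ with state in a set $V$ is $(m_i\otimes\mu_\ell)(V)$.

The output passes through one node of depth $i$. The law $Q_i$ of $(\kappa,X_{\le i})$ therefore satisfies $Q_i\le m_i\otimes\mu_\ell$. Let $u_i(s,x)\in[0,1]$ be its density with respect to this measure, and put $\bar u_i(s)=\int u_i(s,x)\,d\mu_\ell(x)$.

The law of $(\kappa,X_{<i})$ is then $\bar u_i\,m_i$, so $\bar u_i>0$ almost surely. The conditional density of $X_i$ is

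$$f_i=\frac{u_i(s,\cdot)}{\bar u_i(s)}\le\frac1{\bar u_i(s)}=:n_i.$$

We have $n_i\ge1$ and $\mathbb E\,n_i=m_i(\bar u_i>0)$. Summing over $i$ gives $\sum_i\mathbb E\,n_i\le\mathbb E\,T\le nN$. ∎

## C Proof of Proposition 5.1

Here $\mu=\mathcal N(0,1)$. The chunks of WaterMax are independent, with density

$$f(x)=\varphi\Big(\ell^{-1/2}\sum_jx_j\Big),\qquad\varphi=n\Phi^{n-1}\le n.$$

**The robust detector.** It compares $\Lambda/\sqrt{NL}$ with a threshold $t$, where $\Lambda$ is the sum of all scores. Thus $P_{FA}=\Phi(-t\sqrt N)$, which has exponent $t^2/2$ for $t>0$.

By exchangeability, a surviving score has mean $e(n)/\sqrt\ell$. Hence $\Lambda/\sqrt{NL}$ has mean $e(n)|S|/L$. An attacked chunk has density at most $n$, so its sum has variance at most $n\ell$, and $\Lambda/\sqrt{NL}$ has variance at most $n/N$. By Chebyshev's inequality, the worst-case power tends to 1 if $t<\alpha e(n)$ and to 0 if $t>\alpha e(n)$.

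**Any detector.** Let $\mathcal T$ be the scattered attack. By Lemma A.2, the exponent is at most $\int\Psi(\mathcal Tf)\,d\mu_\ell$.

Expand $\varphi=\sum_kc_kH_k$ in orthonormal Hermite polynomials. The addition formula reads

$$H_k\Big(\ell^{-1/2}\sum_jx_j\Big)=\sum_{k_1+\dots+k_\ell=k}\Big(\frac{k!}{\ell^k\prod_jk_j!}\Big)^{1/2}\prod_jH_{k_j}(x_j).$$

The operator $\mathcal T$ multiplies each product by $\alpha^{\#\{j:k_j>0\}}$. The Ornstein–Uhlenbeck operator $\mathcal U$ with correlation $\alpha$ multiplies it by $\alpha^k$. These factors agree when all $k_j\le1$. The squared coefficients of the other terms sum to the probability of a collision among $k$ uniform draws from $\ell$ values. Therefore

$$\|\mathcal Tf-\mathcal Uf\|_2^2\le\sum_kc_k^2\min\{1,k^2/\ell\}\longrightarrow0\qquad(\ell\to\infty).$$

Both functions take values in $[0,n]$, where $\Psi$ is uniformly continuous. So $\int\Psi(\mathcal Tf)=\int\Psi(\mathcal Uf)+o(1)$.

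The Gaussian logarithmic Sobolev inequality [15], in its semigroup form, states that $\int\Psi(\mathcal Uf)\le\alpha^2\int\Psi(f)$ for every density $f$. It remains to compute

$$\int\Psi(f)\,d\mu_\ell=\int_0^1nu^{n-1}\ln(nu^{n-1})\,du=\ln n-1+\frac1n=\frac{\Psi(n)}n.\tag{6}$$

∎

## D Proof of Proposition 5.2

The score vectors of the accepted drafts are independent. Each is an i.i.d. Bernoulli$(\gamma)$ vector conditioned on being nonzero, an event of probability $1/n$.

Let $G_i$ count the marks at the $a_i$ surviving positions of chunk $i$. The function $1-(1-z)^{G_i}$ vanishes on the zero vector. Its conditional mean is therefore $n$ times its unconditional mean, that is, $n(1-(1-\gamma z)^{a_i})$. Multiplying over the chunks and the fresh scores gives (3).

Now let $z\in[0,1)$. For an integer $a\ge0$, the function $\theta(x)=1-(1-x)^a$ is concave on $[0,1]$ and vanishes at 0. Since $n\gamma\le1$, we get $\theta(n\gamma z)\le n\,\theta(\gamma z)$. Hence

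$$\mathbb E(1-z)^G\le(1-\gamma z)^F(1-n\gamma z)^A\le(1-\bar qz)^M.$$

The last step is the inequality of arithmetic and geometric means, with $M-A-F$ factors equal to 1. Markov's inequality gives

$$\mathbb P(G\le qM)\le\inf_{0\le z<1}(1-z)^{-qM}(1-\bar qz)^M=e^{-Md(q\|\bar q)}.$$

If $G\ge qM$, the Chernoff bound shows that the $p$-value is at most $e^{-Md(q\|\gamma)}\le P_{FA}$, so the alarm is raised. This proves (4). ∎

## E Proof of Theorem 5.3

**Achievability in (ii).** Under an edit attack, $M=L$, $A=|S|\ge\alpha L$ and $F=L-A$, so $\bar q\ge\gamma r$. For any $q\in(\gamma,\gamma r)$, Proposition 5.2 gives $P_{FA}\le e^{-N\ell d(q\|\gamma)}$ and $P_D\ge1-e^{-Ld(q\|\gamma r)}$. Let $q\uparrow\gamma r$.

**Achievability in (i).** Let $S$ contain $a_i$ positions of chunk $i$. The position $J_i$ survives with probability $a_i/\ell$, and it is then marked. Otherwise it is marked with probability $1/n$.

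The aligned detector thus reads $N$ independent bits, with average mean $\frac1n+(1-\frac1n)\frac{|S|}L\ge\frac rn$. Take the threshold $qN$ with $1/n<q<r/n$. The Chernoff and Hoeffding bounds give

$$P_{FA}\le e^{-Nd(q\|1/n)},\qquad P_D\ge1-e^{-2N(r/n-q)^2}.$$

Let $q\uparrow r/n$.

**The chunk attack.** Consider the attack that keeps each whole chunk independently with probability $\alpha$ and resamples it otherwise. Then $\mathcal Tf=1-\alpha+\alpha f$, so $\Psi(\mathcal Tf)=\psi(f)$.

For a scheme with budget $n$, bound the convex function $\psi$ by its chord on $[0,n_i]$. Since $\int f_i=1$,

$$\int\psi(f_i)\,d\mu_\ell\le\frac{\psi(n_i)}{n_i}+\Big(1-\frac1{n_i}\Big)\psi(0)=C(n_i,\alpha).$$

Proposition 4.1, Lemma A.1(d) and Jensen's inequality give $\sum_i\mathbb E\,C(n_i,\alpha)\le NC(n,\alpha)$. By Lemma A.2,

$$P_D\ln(1/P_{FA})\le\ln2+NC(n,\alpha).\tag{7}$$

For a batch scheme, condition on $(\kappa,X_{<i})$. Then $X_i$ is one of $n$ independent vectors $Z_1,\dots,Z_n$ of law $\mu_\ell$, so $f_i\le n$.

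The known divergence bound for best-of-$n$ sampling [16] holds for any selection rule, as follows. Let $\xi$ be the quantile function of $f_i(Z_1)$, which satisfies $\int_0^1\xi=1$. Then

$$\int\Psi(f_i)\,d\mu_\ell=\mathbb E\ln f_i(X_i)\le\mathbb E\max_k\ln f_i(Z_k)=\int_0^1nu^{n-1}\ln\xi(u)\,du\le\frac{\Psi(n)}n,$$

where the last step uses Gibbs' inequality and the integral in (6). Lemma A.1(b) gives $\int\psi(f_i)\le\eta(n)\Psi(n)/n=B(n,\alpha)$. Hence

$$P_D\ln(1/P_{FA})\le\ln2+NB(n,\alpha).\tag{8}$$

**Converses in (i), (ii) and (iii).** Suppose that $P_{FA}\le e^{-NE}$ and that $P_D\to1$ uniformly over substitution attacks. Take $\alpha'\in(\alpha,1)$, or $\alpha'=1$ if $\alpha=1$.

The chunk attack with parameter $\alpha'$ keeps at least $\alpha L$ scores with probability tending to 1. The power against it therefore tends to 1. By (7), $E\le C(n,\alpha')$. For a batch scheme, (8) gives $E\le B(n,\alpha')$. Let $\alpha'\to\alpha$. The bound in (ii) follows because edit attacks include substitution attacks.

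**The inequalities in (iv).** By (5) and (2), $W>\ell\gamma\Psi(r)\ge\Psi(r)/n=B$. Part (ii) gives $W\le C$.

By Lemma A.1(a), $C\le\alpha\big(\Psi(n)/n+1-1/n\big)=\alpha\ln n$.

If $\alpha n\ge1$, then $r\ge\alpha n$ gives $B\ge\Psi(\alpha n)/n\ge\alpha(\ln(\alpha n)-1)$. If $\alpha n<1$, this lower bound is negative.

Finally, Lemma A.1(a) and (b) give

$$C-B\le\alpha^2\Big(1-\frac1n\Big),\qquad B\ge\alpha^2\Big(\ln n-1+\frac1n\Big).$$

Thus $C-B\le\alpha^2$ and $(C-B)/C\le(1-1/n)/\ln n$. ∎

## F Proof of Proposition 5.4

Let $\mathcal T$ be the scattered attack.

**Lemma F.1.** *There are absolute constants $c$ and $t_0$ such that, for $t\ge t_0$, every density $f\le t$ on $(\Omega^\ell,\mu_\ell)$ satisfies*

$$D:=\int\Psi(\mathcal Tf)\,d\mu_\ell\le\Big(1+c\,\frac{\ln\ln t}{\ln t}\Big)\,C(t,\alpha).$$

*Proof.* In this proof, $X=(X_1,\dots,X_\ell)$ is a single chunk with density $f$, and $Y$ is its attacked version. Let $R_k$ be the density of $Y_{\le k}$, evaluated at $Y_{\le k}$, with $R_0=1$. Let $\rho_j$ be the conditional density of $X_j$ given $Y_{<j}$, and let $\Delta_j=\int\Psi(\rho_j)\,d\mu$.

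*Step 1: chain rules.* Given $Y_{<j}$, the score $Y_j$ has density $1-\alpha+\alpha\rho_j$. Hence

$$D=\sum_j\mathbb E\int\psi(\rho_j)\,d\mu.\tag{9}$$

Resampling preserves $\mu_\ell$, so $(Y_{\le k},X_{>k})$ has density at most $t$. Given $Y_{\le k}$, the vector $X_{>k}$ therefore has density at most $t/R_k$. In particular, $\rho_{k+1}\le t/R_k$.

For $j>k$, given $(Y_{\le k},X_{k+1},\dots,X_{j-1})$, the score $X_j$ is independent of $Y_{k+1},\dots,Y_{j-1}$. Convexity of the divergence and the chain rule give

$$\mathbb E\Big[\sum_{j>k}\Delta_j\,\Big|\,Y_{\le k}\Big]\le D\big(\mathrm{law}(X_{>k}\mid Y_{\le k})\,\big\|\,\mu_{\ell-k}\big)\le\ln\frac t{R_k}.\tag{10}$$

*Step 2: the case $\alpha\ge(\ln t)^{-4}$.* By (9), Lemma A.1(a) and (10) with $k=0$, we have $D\le\alpha\ln t$. Theorem 5.3(iv) gives $C(t,\alpha)\ge\alpha(\ln t-4\ln\ln t-1)$. The claim follows.

*Step 3: the case $\alpha<(\ln t)^{-4}$.* Put $\delta=1-1/\ln t$. Let $\sigma$ be the first $k$ with $R_k<\delta$, and $\sigma=\infty$ if there is none.

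For $j\le\sigma$ we have $\rho_j\le t/\delta$, so $\int\psi(\rho_j)\le\eta(t/\delta)\Delta_j$ by Lemma A.1(b). For $j>\sigma$ we use $\int\psi(\rho_j)\le\alpha\Delta_j$. Applying (10) with $k=0$, and then on each event $\{\sigma=k\}$, gives

$$D\le\eta(t/\delta)\ln t+\alpha\,\mathbb E\Big[\mathbf 1_{\sigma\le\ell}\ln\frac t{R_\sigma}\Big].$$

Let $\mathbb P_0$ and $\mathbb E_0$ refer to $Y\sim\mu_\ell$. By a change of measure, the last expectation equals $\mathbb E_0[\mathbf 1_{\sigma\le\ell}R_\sigma\ln(t/R_\sigma)]$. For $t\ge e$, the function $x\ln(t/x)$ increases on $[0,1]$, so this is at most $\mathbb P_0(\sigma\le\ell)\ln t$.

Under $\mathbb P_0$, $(R_k)$ is a martingale. Hence $(\Psi(R_k))$ is a nonnegative submartingale with final mean $D$. On $\{\sigma\le\ell\}$ we have $\Psi(R_\sigma)\ge\Psi(\delta)\ge(1-\delta)^2/2$. Doob's inequality gives $\mathbb P_0(\sigma\le\ell)\le2D(\ln t)^2$. Therefore

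$$D\le\eta(t/\delta)\ln t+2\alpha(\ln t)^3D\le\eta(t/\delta)\ln t+\frac{2D}{\ln t}.$$

Now use Lemma A.1(c), together with $\psi(t)\le t\,C(t,\alpha)$ and $\Psi(t/\delta)\ge\Psi(t)\ge t(\ln t-1)$:

$$\eta(t/\delta)\ln t\le\Big(\frac{t/\delta-1}{t-1}\Big)^2\frac{\ln t}{\ln t-1}\,C(t,\alpha)=\Big(1+O\Big(\frac1{\ln t}\Big)\Big)\,C(t,\alpha).$$

Since $D\le\ln t$ is finite, the term $2D/\ln t$ can be moved to the left-hand side. This proves the lemma. ∎

To prove the proposition, take $n$ large and apply the lemma to $f_i$ with $t=n_i+\sqrt n\ge\sqrt n$. Proposition 4.1 and Lemma A.1(d) give

$$\frac1N\sum_i\mathbb E\int\Psi(\mathcal Tf_i)\,d\mu_\ell\le\Big(1+O\Big(\frac{\ln\ln n}{\ln n}\Big)\Big)\,C(n+\sqrt n,\alpha).$$

By concavity and $C(1,\alpha)=0$, we have $C(n+\sqrt n,\alpha)\le\big(1+\frac{\sqrt n}{n-1}\big)C(n,\alpha)$. Lemma A.2 concludes. ∎

## G Proof of Proposition 6.1

Each bit used by Algorithm 1 is either a new coin or an entry of $g$ that was never read before. It is therefore Bernoulli$(\gamma)$ and independent of the past. The joint law of the drafts and of $g$ can thus be produced as follows.

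1. Draw an i.i.d. Bernoulli$(\gamma)$ array $(b_{i,k,j})$, indexed by chunk, draft and position. Let $K_i$ be the first $k$ for which the vector $b_{i,k}$ is nonzero.
2. For each chunk $i$ in turn, sample $K_i$ drafts from the LLM and append the last one.
3. For an examined window $w$, let $g(w)$ be the bit at the place where $w$ was first examined. Fill the rest of $g$ with fresh bits.

**(i)** By (2), the $K_i$ are independent and geometric with mean $n$. They are fixed before any draft is sampled. Given them, each appended draft is an ordinary LLM sample continuing the current text. So the output has the law of the LLM and is independent of $(K_i)$.

This argument only requires that each $K_i$ be determined without looking at the drafts. It therefore also shows that the capped and aligned variants, implemented with the same private coins, are distortion-free.

**(ii)** Distinct windows read distinct entries of a table that is independent of the text.

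**(iii)** The drafts depend on the array only through $(K_i)$, and the attack adds independent randomness. Condition on $(K_i)$, the drafts and the attacked text. The vectors $b_{i,k}$ with $k<K_i$ are then zero. The vectors $b_{i,K_i}$ are independent, each an i.i.d. Bernoulli vector conditioned on being nonzero.

By step 3, each distinct window of the attacked text reads a zero, a fresh bit, or its own fixed position in some $b_{i,K_i}$. These are the hypotheses used in Appendix D.

**(iv)** Given the output, the $K_s$ remain independent and geometric. The rejected drafts of chunk $s$ are independent LLM samples continuing the first $s-1$ chunks. The event in question is that none of the rejected drafts with $s\le i$ contains $w$. Its probability is

$$\prod_{s\le i}\mathbb E\big(1-\pi_s(w)\big)^{K_s-1}=\prod_{s\le i}\frac1{1+(n-1)\pi_s(w)}.$$

∎

## H Proof of Proposition 7.1

Distortion-freeness was proved in Appendix G. For the exponent, draft $k\le n$ is examined with probability $(1-p)^{k-1}$, and it is kept whenever it contains a mark. A given position of the output is thus marked with probability $\gamma\nu$, where

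$$\nu=\frac{1-(1-p)^n}{p}\in(1,n].$$

After an edit attack, $G/L$ has mean at least $\gamma(1+\alpha(\nu-1))$. Its variance is at most $1/N$, because the chunks are independent. Chebyshev's inequality under attack and the Chernoff bound under $\mathcal H_0$ give an exponent of at least

$$\ell\,d\big(\gamma(1+\alpha(\nu-1))\,\big\|\,\gamma\big)\ge\ell\gamma\,\psi(\nu)\ge p\,\psi(\nu).$$

For $p=1/n$, we have $\nu-1=(n-1)\big(1-(1-1/n)^{n-1}\big)\ge(n-1)/2$. Lemma A.1(c) gives $p\,\psi(\nu)\ge\psi(n)/(4n)=B(n,\alpha)/4$.

For $p=(\ln n)/n$, we have $p\nu\ge1-1/n$ and $\nu\ge(n-1)/\ln n$. Theorem 5.3(iv) gives

$$p\,\psi(\nu)=p\nu\,B(\nu,\alpha)\ge\Big(1-\frac1n\Big)\,\alpha\Big(\ln\frac{\alpha(n-1)}{\ln n}-1\Big)=(1-o(1))\,\alpha\ln n.$$

The matching upper bound $\alpha\ln n$ is part of Theorem 5.3. ∎
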